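# Entropy Bounds for the Simultaneous Solution of Variational Inequalities over Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many evaluations of a nonexpansive mapping $T$, such as a forward–backward mapping, are needed to project every point of a compact set $U$ approximately onto the fixed point set of $T$. The Hilbert space is infinite-dimensional, and its unit ball contains $U$ and a fixed point. Each answer must have residual at most $\varepsilon$ and excess squared distance at most $\sigma$. For $0<\varepsilon\le\sigma\le10^{-12}$, the number is $\varepsilon^{-1}\int_{\sqrt\sigma}^1N(U,s)\,ds/s$, up to absolute constants in the factor and in the lower limit. Here $N(U,s)$ is the covering number. When $I-T$ is a convex gradient, $\varepsilon^{-1}$ becomes $\varepsilon^{-1/2}$. The upper bounds are deterministic, and the lower bounds hold for randomized methods. For finite-dimensional unit balls and finite separated sets, we also determine the order when $0\le\sigma<\varepsilon$ and $\varepsilon$ is small.

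**Keywords:** monotone inclusion; variational inequality; multi-choice set; oracle lower bound; covering number

**MSC:** 47H05; 47H09; 90C60

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space. We write $P_C$ for the metric projection onto a closed convex set $C$, $\operatorname{Fix}T$ for the fixed point set of $T$, and $x_+=\max\{x,0\}$.

Let $A_i$ be maximal monotone and let $B_i$ be $\theta_i$-inversely strongly monotone. Suppose that the system
$$0\in A_ix+B_ix,\qquad i\in\mathbb N,\tag{1}$$
has a nonempty solution set $S$. For positive weights with $\sum a_i=1$ and steps $0<r_i\le2\theta_i$, the forward–backward mapping
$$T=\sum_i a_i(I+r_iA_i)^{-1}(I-r_iB_i)$$
is nonexpansive and $\operatorname{Fix}T=S$.

In 2021, Wei, Shen and Agarwal [1] proposed an algorithm in which one trajectory serves several selection problems over $S$. Its limit is to solve both
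$$\langle Fq-\eta f(q),q-p\rangle\le0\quad\text{and}\quad\langle q-f(q),q-p\rangle\le0,\qquad p\in S,\tag{2}$$
where $f$ is a contraction and $F$ is bounded, linear and strongly positive. The same trajectory supplies convex sets $C_n\supset S$. With no further evaluations, a second sequence is drawn from the multi-choice sets
$$Q_n(u)=\{y\in C_n:\|u-y\|^2\le\|u-P_{C_n}u\|^2+\sigma_n\},\tag{3}$$
whose anchor $u$ is the starting point.

They assume that $\langle Fx-\eta f(x)+f(y)-y,x-y\rangle\ge0$ for all $x,y$, and close by asking for weaker restrictions on $f$ and $F$. Put $y=x-sh$, divide by $s$ and let $s\downarrow0$. This gives $F-\eta f=I-f$, so the two inequalities in (2) coincide under their assumption. This raises a quantitative question: *how much work can be shared between variational inequalities that are actually different?*

We study the simplest family, $f\equiv u$ with $u$ in a compact set $U$:
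$$\langle q-u,q-p\rangle\le0,\qquad p\in S.\tag{4}$$
Accuracy is measured as in (3).

**Definition 1.** A point $y$ is an *$(\varepsilon,\sigma)$-solution for $u$* if
$$\|y-Ty\|\le\varepsilon,\qquad\|y-u\|^2\le\operatorname{dist}(u,S)^2+\sigma .$$

The second condition is equivalent to the relaxed inequality $\langle y-u,y-p\rangle\le\frac12(\|y-p\|^2+\sigma)$ for all $p\in S$.

If only one point with a small residual is wanted, the optimal cost is known. Its order is $\varepsilon^{-1}$, by Lieder [2] and Park and Ryu [3]. For convex gradients the order is $\varepsilon^{-1/2}$; the upper bound is in [4–6] and the lower bound goes back to Nemirovsky [7]. Regularization in the manner of Browder [8] and Nesterov [9] handles one anchor at the price of a logarithm.

For parametric convex problems, bounds are known for the number of grid points [10,11] and of stored solutions [12]. Dong, Grigas and Gupta [13] showed that sharing gradients between parameters can beat a grid when the solution path is sufficiently smooth. These results do not give the evaluation cost of arbitrary methods for (4).

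In this paper we determine that cost for every compact set of anchors in the unit ball, when $H$ is infinite-dimensional and $\varepsilon\le\sigma\le10^{-12}$. Up to constants, no method shares more work than warm starts along successively finer nets. Even for one anchor, the lower bound exceeds those of [3,7] by an unbounded factor. For a finite-dimensional unit ball, we also prove that the cost stops growing once $\sigma$ falls below $\varepsilon$.

Several ideas are borrowed. Hiding coordinates behind an extremum with offsets is due to Nemirovsky and Yudin [14], and its smoothing to Guzmán and Nemirovski [15]. Ignoring small coordinates and bounding the queries are the devices used against randomized methods in [16,17]. The upper bounds use chaining, as in Dudley [18], and the parametrization by a point plus a normal, as in Dudley [19] and Minty [20]. The main new step is to place many hard problems, at all scales, in one mapping, so that an evaluation advances at most two of them.

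We now fix the model. Let $\mathcal T_1$ be the class of nonexpansive mappings $T:H\to H$ with a fixed point in the closed unit ball. Let $\mathcal T_{1/2}$ be the subclass for which $I-T$ is the gradient of a convex function.

**Definition 2.** A deterministic method with $n$ evaluations queries $T$ at $n$ points, each an arbitrary function of the earlier answers. It then returns a point $y(u)$ for every $u\in U$. A randomized method is a random choice of such a method.

For $\alpha\in\{1,\frac12\}$, let $\mathsf D_\alpha(U,\varepsilon,\sigma)$ be the least $n$ for which some deterministic method returns an $(\varepsilon,\sigma)$-solution for every $u\in U$ and $T\in\mathcal T_\alpha$. Define $\mathsf R_\alpha(U,\varepsilon,\sigma)$ likewise for randomized methods, requiring success with probability at least $1/2$ for each pair $(T,u)$ separately. Thus $\mathsf R_\alpha\le\mathsf D_\alpha$.

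**Definition 3.** Let $N(U,s)$ be the least number of closed balls of radius $s$, with centres in $U$, that cover $U$. For $0<\delta\le1$, put
$$\mathcal E(U,\delta)=\int_\delta^1N(U,s)\,\frac{ds}s .$$

Below, $c$ and $C$ denote positive absolute constants.

**Lemma 1** ([2]). *Let $T$ be nonexpansive with a fixed point $p$, and let $x_{k+1}=(x_0+(k+1)Tx_k)/(k+2)$. Then $\|x_k-Tx_k\|\le2\|x_0-p\|/(k+1)$.*

**Lemma 2** ([4], [5, Theorem 6.1], combined as in [6]). *Let $h$ be convex, with $\ell$-Lipschitz gradient and a minimizer $p$. From $x_0$, take $k$ steps of the fast gradient method and then $k$ steps of OGM-G. The final point $x$ satisfies $\|\nabla h(x)\|\le C\ell\|x_0-p\|/k^2$.*

The sources work in Euclidean space. To obtain the Hilbert version, restrict $h$ to the span of $p$, the iterates and their gradients.

**Lemma 3** ([21]). *The following hold.*

1. *The proximal mapping $J$ of a proper lower semicontinuous convex function is nonexpansive, and $I-J$ is the gradient of its convex Moreau envelope.*
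2. *If $D$ is nonempty, closed and convex, then $2P_D-I$ is nonexpansive and $\|\cdot\|^2-\operatorname{dist}(\cdot,D)^2$ is convex.*
3. *If $h$ is convex with $\ell$-Lipschitz gradient, then $I-(2/\ell)\nabla h$ is nonexpansive.*

**Lemma 4.** *Let $T$ be nonexpansive, $S=\operatorname{Fix}T$, $\|y-Ty\|\le\varepsilon$ and $\|y-u\|\le\operatorname{dist}(u,S)+\kappa$. Moving $y$ towards $u$ by $\min\{\kappa,\|y-u\|\}$ gives an $(\varepsilon+2\kappa,0)$-solution for $u$.*

**Proof.** The distance condition is immediate, and $I-T$ is $2$-Lipschitz. □

**Lemma 5.** *Let $M$ be a $\frac13$-strongly monotone operator on a Hilbert space, and let $I-\mu M$ be nonexpansive, where $0<\mu\le1$. Take $\alpha=1$, or take $\alpha=\frac12$ if $M$ is a convex gradient. Let $E$ be compact with $\|M^{-1}e\|\le100$ on $E$, and let $0<\delta\le1$. Then $C\mu^{-\alpha}\mathcal E(E,\delta/8)$ evaluations of $M$ produce finitely many pairs $(z_j,Mz_j)$ such that every $e\in E$ is within $\delta$ of some $Mz_j$.*

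**Proof.** The operator $M$ is Lipschitz and strongly monotone, so it is bijective. Its inverse is $3$-Lipschitz.

Suppose that $\|z-M^{-1}e\|\le D$. Apply Lemma 1 to $I-\mu(M-e)$, or Lemma 2 to a potential of $M-e$. In $C\mu^{-\alpha}$ evaluations we obtain $z'$ with $\|Mz'-e\|\le D/100$.

Let $E_k$ be the set of centres of a smallest $2^{-k}$-cover of $E$. For each $e\in E_k$ we compute $z_{k,e}$ with $\|Mz_{k,e}-e\|\le2^{-k}$. For $k=0$, start from $0$. For $k\ge1$, start from $z_{k-1,e'}$, where $e'\in E_{k-1}$ and $\|e-e'\|\le2^{1-k}$. This starting point is within $12\cdot2^{-k}$ of $M^{-1}e$.

Stop at the least $K$ with $2^{1-K}\le\delta$. The number of points computed is
$$\sum_{k=0}^KN(E,2^{-k})\le\frac{\mathcal E(E,\delta/8)}{\ln2}.\qquad\square$$

## 2. Complexity Theorems

The following conventions hold from now on:

- (a) $H$ is infinite-dimensional.
- (b) $U$ is a nonempty compact subset of its closed unit ball.
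- (c) $\alpha\in\{1,\frac12\}$. For $T\in\mathcal T_\alpha$, we write $B=I-T$ and $S=\operatorname{Fix}T$.

**Theorem 1.**

*(i) If $\varepsilon,\sigma\in(0,1]$, then*
$$\mathsf D_\alpha(U,\varepsilon,\sigma)\le C\varepsilon^{-\alpha}\,\mathcal E(U,\sqrt\sigma/8).$$

*(ii) If $0<\varepsilon\le\sigma\le10^{-12}$, then*
$$\mathsf R_\alpha(U,\varepsilon,\sigma)\ge c\,\varepsilon^{-\alpha}\,\mathcal E(U,2\cdot10^5\sqrt\sigma).$$

**Proof of (i).** Put $M=I+3B/\varepsilon$ and $\mu=\varepsilon/(3+\varepsilon)$. Then $I-\mu M=3T/(3+\varepsilon)$ is nonexpansive. Monotonicity of $B$ gives
$$\langle My-y,y-p\rangle\ge0,\qquad p\in S.$$
Hence both $\|My-y\|$ and $\|y-p\|$ are at most $\|My-p\|$. In particular, $\|M^{-1}u\|\le3$ on $U$.

By Lemma 5, the stated number of evaluations provides, for every $u\in U$, a point $y$ with $\|My-u\|\le\sqrt\sigma$. Then $\|By\|=\frac\varepsilon3\|My-y\|\le\varepsilon$. Moreover, for $p\in S$,
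$$\|u-p\|^2\ge\|u-y\|^2+2\langle u-My,y-p\rangle+\|y-p\|^2\ge\|u-y\|^2-\sigma .\qquad\square$$

**Proof of (ii).** There are seven steps. We attach a block of hidden directions to each node of a forest. Solving for an anchor requires learning much of the corresponding blocks, while an evaluation discloses at most two directions.

**Step 1. A forest whose size dominates the entropy integral.**

The map $\pi(w)=\frac12(3+\|w\|^2)w$ is a homeomorphism of $H$. The compact set $W=\pi^{-1}(U)$ lies in the ball of radius $3/5$, on which $\pi$ is $3$-Lipschitz.

Put $s_k=100^{-k}$, and let $K$ be the largest integer with $s_K\ge600\sqrt\sigma$. Choose $W_0\subset\dots\subset W_K\subset W$, where $W_k$ is maximal with mutual distances at least $s_k$. Then $n_k:=|W_k|\ge N(U,3s_k)$.

A *node* is a pair $a=(w,k)$, with $w\in W_k$, such that either $k=K$ or no other point of $W_{k+1}$ is at distance less than $s_k/2$ from $w$. Write $w_a=w$ and $\rho_a=s_{k+1}$, so that
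$$6\sqrt\sigma\le\rho_a\le1/100 .$$
Let $\mathcal A$ be the set of nodes.

The open balls of radius $s_k/2$ about the points of $W_k$ are disjoint. So, for $k<K$, at most $n_{k+1}-n_k$ points of $W_k$ fail to give nodes. Summing gives $|\mathcal A|\ge\sum_{k<K}n_k$. Also $|\mathcal A|\ge n_K$. Since $3s_K<2\cdot10^5\sqrt\sigma$ and $2\ln100<10$, we get
$$|\mathcal A|\ge\frac12\sum_{k=0}^KN(U,3s_k)\ge\frac1{10}\mathcal E(U,2\cdot10^5\sqrt\sigma).\tag{5}$$

For every node $a$ and every $w\in W_K$,
$$\|w-w_a\|\le\rho_a\quad\text{or}\quad\|w-w_a\|\ge49\rho_a.\tag{6}$$
At level $K$ this follows from separation. At a level $k<K$, approximate $w$ by a point of $W_{k+1}$.

Write $a\prec b$ if $\rho_b<\rho_a$ and $\|w_b-w_a\|\le\rho_a$. By (6), this is a strict partial order. Let $V=\operatorname{span}W_K$, and let $O_a\subset V$ be the closed ball with centre $w_a$ and radius $10\rho_a$. Then:

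- distinct incomparable nodes have disjoint balls;
- if $a\prec b$, every point of $O_b$ is within $1.1\rho_a$ of $w_a$.

**Step 2. Construction of $T$.**

Put
$$L=\lfloor(768\varepsilon)^{-\alpha}\rfloor,\qquad\gamma=\frac1{24L}.$$
Then
$$32\varepsilon L\le\tfrac1{24}\quad(\alpha=1),\qquad32\varepsilon L\le\gamma\quad(\alpha=\tfrac12).\tag{7}$$

Fix a unit vector $e_0\perp V$. Write each $y\in H$ as $te_0+v+z$, where $v\in V$ and $z\in H_1:=(\mathbb Re_0\oplus V)^\perp$. Let $e_{a,k}$, for $a\in\mathcal A$ and $1\le k\le L$, be orthonormal vectors of $H_1$. They will be chosen in Step 7. Put
$$X_{a,k}(y)=\frac{\sqrt L}{\rho_a}\langle y,e_{a,k}\rangle,$$
and let $y^\circ$ be the component of $z$ orthogonal to all the $e_{a,k}$. Define
$$Y=\{y:\|z\|\le1\},\qquad Y_+=\{y:X_{a,k}\ge-\gamma\text{ for all }a,k\}.$$

For each node, set $\Delta_a=(\|v-w_a\|-2\rho_a)_+$ and
$$\bar X_a=\frac1L\sum_kX_{a,k},\qquad
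\xi_a=\begin{cases}X_{a,1},&\alpha=1,\\ \min_k(X_{a,k}+3k\gamma),&\alpha=\frac12.\end{cases}$$
On $Y_+$, define
$$\phi_a=\big(2\rho_a^2(1-\bar X_a)-\tfrac12\Delta_a^2\big)_+,\qquad
\psi_a=\big(16\rho_a^2(1-\xi_a)-\tfrac12\Delta_a^2\big)_+,$$
$$\Psi=\max\Big\{\sum_{b\in\mathcal A}\phi_b,\ \max_{a\in\mathcal A}\Big(\psi_a+\sum_{b\prec a}\phi_b\Big)\Big\},\tag{8}$$
$$\chi=\tfrac12+\tfrac12\|v\|^2+\Psi-t,\qquad g=2\varepsilon\chi_+ .$$
The terms $\phi_a$ will determine the solutions. The term $\psi_a$ will conceal $\phi_a$, and all successors of $a$, until block $a$ has been learned.

Both $\phi_a$ and $\psi_a$ are at most $18\rho_a^2$ and vanish when $\|v-w_a\|\ge8\rho_a$. They are $6\rho_a$-Lipschitz in $v$ and $16\rho_a^2$-Lipschitz in each $X_{a,k}$.

We check that $\chi$ is convex on $Y_+$. By Step 1, the closed shells $\{2\rho_a\le\|v-w_a\|\le8\rho_a\}$ are pairwise disjoint. So, near any point, every node with at most one exception satisfies $\Delta_a\equiv0$ or $\phi_a\equiv\psi_a\equiv0$. The terms of these nodes are locally convex and independent of $v$. For the exceptional node, $\frac12\|v\|^2+\phi_a$ and $\frac12\|v\|^2+\psi_a$ are maxima of two convex functions, by Lemma 3(2). Each sum in (8) contains each node at most once. Hence $\chi$ is locally convex, and therefore convex.

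Define the proximal mapping
$$Jy=\operatorname*{argmin}_{y'\in Y\cap Y_+}\big\{g(y')+\tfrac12\|y'-y\|^2\big\}.$$
For $\alpha=\frac12$, take $T=J$.

For $\alpha=1$, two more mappings are needed. Let $G$ be the closed convex set of all $y\in Y_+$ such that
$$\sum_{a\in\mathcal B}(X_{a,1}-\gamma)_+\le1\quad\text{for every set $\mathcal B$ of pairwise incomparable nodes.}\tag{9}$$
Put $c_k=\frac12+2k\gamma$. Let $\Gamma$ perform the following comparisons in each block $a$, in the order $k=2,\dots,L$:
$$\text{if }X_{a,1}>X_{a,k}+c_k,\text{ replace }(X_{a,1},X_{a,k})\text{ by }(X_{a,k}+c_k,\ X_{a,1}-c_k).$$
Each comparison has the form $2P_D-I$ for a half-space $D$. Take
$$T=J\,\Gamma\,P_G\,P_Y .$$

By Lemma 3, $T$ is nonexpansive in both cases. For $\alpha=\frac12$, $I-T$ is a convex gradient.

**Step 3. Location of the approximate solutions.**

Fix $w\in W_K$ and put $u=\pi(w)$. Let $t_w=\frac12(1+\|w\|^2)\in[0.5,0.68]$, so that $u=(1+t_w)w$. The set $\mathcal A_w=\{a:\|w-w_a\|\le\rho_a\}$ is a chain. Define
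$$p_w=t_we_0+w+\sum_{a\in\mathcal A_w}\frac{\rho_a}{\sqrt L}\sum_{k=1}^Le_{a,k}.$$
Since $\sum_{a\in\mathcal A_w}\rho_a^2<0.001$, we have $\|p_w\|<1$ and $\|p_w-u\|^2<0.64$.

By (6), $\Psi(p_w)=\chi(p_w)=0$. Also $p_w\in Y\cap G$ and $\Gamma p_w=p_w$. Thus $p_w\in S$ and $T\in\mathcal T_\alpha$.

Consider the convex set $\Sigma=\{y\in Y_+:\chi(y)\le0\}$. For $y\in\Sigma$ near $p_w$, we have $\Delta_a=0$ for all $a\in\mathcal A_w$. Therefore
$$\begin{aligned}\langle p_w-u,y-p_w\rangle&=t_w\big(t-t_w-\langle w,v-w\rangle\big)-\sum_{a\in\mathcal A_w}\rho_a^2(1-\bar X_a)\\&\ge\big(t_w-\tfrac12\big)\sum_{a\in\mathcal A_w}\phi_a\ge0 .\end{aligned}$$
By convexity, $\langle p_w-u,y-p_w\rangle\ge0$ on all of $\Sigma$.

Now let $y$ be an $(\varepsilon,\sigma)$-solution for $u$. The mappings $\Gamma,P_G,P_Y$ leave $t$ unchanged. If $\chi(Ty)>0$, minimization in $t$ would give $\langle Ty-y,e_0\rangle=2\varepsilon$, which is impossible. Hence $Ty\in\Sigma$. Since $\|y-u\|^2\le\|p_w-u\|^2+\sigma\le1$, it follows that
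$$\|Ty-p_w\|^2\le\|Ty-u\|^2-\|p_w-u\|^2\le\sigma+2\varepsilon+\varepsilon^2\le4\sigma .$$
Consequently,
$$\|y-p_w\|\le3\sqrt\sigma\le\rho_a/2\qquad\text{for every node }a.\tag{10}$$

**Step 4. An unfinished block conceals its successors.**

A *state* is a family of integers $0\le j_a\le L$ such that $j_b>0$ and $a\prec b$ imply $j_a=L$. The vector $e_{a,k}$ and its coordinate are called *known* if $k\le j_a$, and *unknown* otherwise. Let $\mathcal C=\{a:j_a=L\}$, and let $\mathcal F$ be the set of minimal nodes outside $\mathcal C$. The nodes of $\mathcal F$ are pairwise incomparable.

We claim that, at any point of $Y_+$ with $\xi_a\le3/4$ for all $a\in\mathcal F$,
$$\Psi=\max\Big\{\sum_{b\in\mathcal C}\phi_b,\ \max_{a\in\mathcal C\cup\mathcal F}\Big(\psi_a+\sum_{b\prec a}\phi_b\Big)\Big\}.\tag{11}$$

The inequality $\ge$ is clear. Take a sum in (8) that does not occur in (11). If all its nonzero terms belong to $\mathcal C$, it is at most $\sum_{b\in\mathcal C}\phi_b$.

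Otherwise $v\in O_a$ for some $a\in\mathcal F$, and every nonzero term belongs to $a$ or to a node comparable with $a$. The predecessors of $a$ contribute at most $\sum_{b\prec a}\phi_b$. The node $a$ contributes at most $\phi_a\le(3\rho_a^2-\frac12\Delta_a^2)_+$. Its successors contribute at most $18\rho_a^2\sum_{i\ge1}10^{-4i}<\rho_a^2$, and they contribute nothing unless $\Delta_a=0$. The last two contributions together are at most
$$\big(4\rho_a^2-\tfrac12\Delta_a^2\big)_+\le\psi_a .$$
This proves (11).

**Step 5. Computing $J$ discloses at most one vector.**

Call $y$ *regular* for a state if
$$|X_{a,k}(y)|\le\gamma\max\{1,\|y^\circ\|\}\quad\text{for all unknown coordinates.}$$
Let $y$ be regular. If $\alpha=1$, assume also that $X_{a,1}(y)\le5/8$ for all $a\in\mathcal F$.

At most one node $a^*\in\mathcal F$ satisfies $v\in O_{a^*}$. We show that $y^+=Jy$ can be computed from $y$, the known vectors and $e_{a^*,j_{a^*}+1}$. If there is no such node, no new vector is needed and references to $a^*$ are omitted.

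The constraint $\|z'\|^2\le1$ satisfies Slater's condition. So there is $\nu\ge0$, with $\nu(1-\|z^+\|)=0$, such that $y^+$ is the unique minimizer on $Y_+$ of
$$\Lambda(y')=g(y')+\tfrac12\|y'-y\|^2+\tfrac\nu2\|z'\|^2 .$$
It follows that $(y^+)^\circ=y^\circ/(1+\nu)$, and hence $1+\nu\ge\max\{1,\|y^\circ\|\}$. Thus $X^*_{a,k}:=X_{a,k}(y)/(1+\nu)$ lies in $[-\gamma,\gamma]$ for every unknown coordinate.

As a function of one coordinate $X'_{a,k}$, the objective $\Lambda$ is the sum of a $32\varepsilon\rho_a^2$-Lipschitz function and
$$\frac{(1+\nu)\rho_a^2}{2L}\,(X'_{a,k}-X^*_{a,k})^2 .$$
Hence $X_{a,k}(y^+)\le\max\{-\gamma,X^*_{a,k}+32\varepsilon L\}$. By (7), $y^+$ satisfies
$$\begin{cases}X_{a,1}\le3/4\ \text{ for all }a\in\mathcal F,&\alpha=1,\\ X_{a,k}\le2\gamma\ \text{ for all unknown coordinates},&\alpha=\frac12.\end{cases}\tag{12}$$

Suppose next that $\|v^+-w_a\|<8\rho_a$ for some node $a$. Then $\|v^+\|<0.68$. Near $v^+$, the terms of at most one node vary with $v$, so $\chi$ is locally $1$-Lipschitz in $v$. Minimization in $v$ gives $\|v^+-v\|\le2\varepsilon\le2\rho_a$, whence $v\in O_a$. Therefore
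$$\|v^+-w_a\|\ge8\rho_a\qquad\text{for }a\in\mathcal F\setminus\{a^*\}.\tag{13}$$

Let $Z$ be the set of points of $Y_+$ that satisfy conditions (12) and (13). It contains $y^+$.

On $Z$ we have $\xi_a\le3/4$ for $a\in\mathcal F$. For $\alpha=\frac12$, this follows from $\xi_a\le2\gamma+3L\gamma$. So (11) holds on $Z$, and $\psi_a=0$ there for $a\in\mathcal F\setminus\{a^*\}$.

Moreover, on $Z$ the value $\xi_{a^*}$ depends only on coordinates with index at most $k=j_{a^*}+1$. This is immediate for $\alpha=1$. For $\alpha=\frac12$ and $l>k$, it follows from
$$X_{a^*,l}+3l\gamma\ge(3k+2)\gamma\ge X_{a^*,k}+3k\gamma .$$

Disclose $e_{a^*,k}$ and increase $j_{a^*}$ by one. The result is again a state. On $Z$, the function $g$ equals an explicit function $\tilde g$ of $t$, $v$ and the coordinates now known.

The set $Z$ confines each remaining unknown coordinate to an interval containing $[-\gamma,\gamma]$. Drop these constraints to obtain $\tilde Z$, and replace $g$ by $\tilde g$ in $\Lambda$. Each unknown coordinate then minimizes at $X^*_{a,k}\in[-\gamma,\gamma]$, so $y^+$ is still the unique minimizer. Finally, $\nu\|z'\|^2\le\nu\|z^+\|^2$ on $Y$. Hence $y^+$ is the unique solution of
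$$\min_{y'\in\tilde Z\cap Y}\big\{\tilde g(y')+\tfrac12\|y'-y\|^2\big\}.\tag{14}$$
This problem involves no unknown vector.

**Step 6. Computing $T$ at a regular point discloses at most two vectors.**

For $\alpha=\frac12$, this is Step 5. Let $\alpha=1$ and let $y$ be regular.

The point $P_Yy$ is computed without any $e_{a,k}$, and its unknown coordinates lie in $[-\gamma,\gamma]$. Delete from the definition of $G$ the lower bounds and the summands that involve unknown coordinates. This gives a set $\tilde G\supset G$. The projection of $P_Yy$ onto $\tilde G$ changes only known coordinates, so it belongs to $G$. It therefore equals $P_GP_Yy$.

Now apply $\Gamma$. Blocks in $\mathcal C$ are entirely known. No exchange occurs in a block with $X_{a,1}\le\frac12+\gamma$, because $X_{a,k}+c_k\ge\frac12+3\gamma$.

If $a\notin\mathcal C$ and $X_{a,1}>\frac12+\gamma$, then $j_a\ge1$, so $a\in\mathcal F$. By (9), there is at most one such node, and the known coordinates identify it. Disclose its vector with index $k=j_a+1$. After comparison $k$,
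$$X_{a,1}\le\gamma+c_k\le X_{a,l}+c_l\qquad(l>k).$$
Thus the later comparisons do nothing.

We have computed $\Gamma P_GP_Yy$ with at most one disclosure. Its unknown coordinates lie in $[-\gamma,\gamma]$. Every node outside $\mathcal C$ has $X_{a,1}\le\gamma+c_L\le5/8$. Step 5 now applies in the updated state.

**Step 7. Random choice of the hidden vectors.**

Split an orthonormal family in $H_1$ into sets $E_{a,k}$, each of a large size $q$. Choose the vectors $e_{a,k}\in E_{a,k}$ independently and uniformly.

Fix a deterministic method with $n$ evaluations. Starting from the zero state, answer its queries by the procedure of Steps 5 and 6, without testing regularity. If the procedure is undefined, answer $0$. In this simulated run, the queries, the outputs and the index of each disclosure depend only on the vectors already disclosed. Conditionally on those vectors, the unknown ones remain independent and uniform.

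Put $\ell=\lceil L/(\gamma s_{K+1})^2\rceil$, and let $y$ be a query or an output. Order the elements $e\in E_{a,k}$ by decreasing $|\langle y,e\rangle|$, breaking ties in a fixed way. If the unknown vector $e_{a,k}$ is not among the first $\ell$, then
$$\|y^\circ\|^2\ge\ell\,\langle y,e_{a,k}\rangle^2,$$
and so $|X_{a,k}(y)|\le\gamma\|y^\circ\|$. Hence $y$ is irregular with probability at most $|\mathcal A|L\ell/q$.

Choose $q$, independently of the method, so that with probability at least $3/4$ all $n$ queries and all outputs $y(\pi(w_a))$, $a\in\mathcal A$, are regular. On this event the simulated run is the true run, and the final state satisfies $\sum_aj_a\le2n$.

Call $a$ *successful* if $y=y(\pi(w_a))$ is an $(\varepsilon,\sigma)$-solution. On the same event, (10) gives $\|y^\circ\|\le1$ for such a node. The unknown coordinates of $y$ are therefore at most $\gamma$, whereas $X_{a,k}(p_{w_a})=1$. Using (10) again,
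$$\frac{L-j_a}L(1-\gamma)^2\le\frac14 ,$$
so $j_a\ge L/2$. The expected number of successful nodes is thus at most $4n/L+|\mathcal A|/4$.

Average this bound over a randomized method as in Definition 2. For that method the expectation is at least $|\mathcal A|/2$. Hence $n\ge L|\mathcal A|/16$, and (5) proves (ii). □

The next theorem shows that the restriction $\varepsilon\le\sigma$ in (ii) cannot be dropped. For a ball, a continuum of anchors can be served with $\sigma=0$ at finite cost.

**Theorem 2.** *Let $U$ be the closed unit ball of a subspace $V$ of finite dimension $d\ge1$. If $0<\varepsilon\le10^{-12}$ and $0\le\sigma\le10^{-12}$, then*
$$c^d\varepsilon^{-\alpha}(\varepsilon+\sigma)^{-d/2}\le\mathsf R_\alpha(U,\varepsilon,\sigma)\le\mathsf D_\alpha(U,\varepsilon,\sigma)\le C^d\varepsilon^{-\alpha}(\varepsilon+\sigma)^{-d/2}.$$

**Proof.** We have $s^{-d}\le N(U,s)\le(3/s)^d$ for $s\le1$. Theorem 1(ii), with $\sigma$ enlarged to $\max\{\varepsilon,\sigma\}$, gives the lower bound. Theorem 1(i) gives the upper bound when $\sigma\ge\varepsilon$. It remains to find $(C\varepsilon,0)$-solutions with $C^d\varepsilon^{-\alpha-d/2}$ evaluations, since $\varepsilon$ can then be rescaled.

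**Step 1. An auxiliary family of equations.**

For $x,y\in H$ and $w\in V$, put
$$\Omega(x)=\sqrt{\|x\|^2+\varepsilon^2}+\tfrac12\|x\|^2,\qquad\Phi(y,w)=\Omega(y-w)+\tfrac12\|w\|^2,$$
$$M(y,w)=(By/\varepsilon,0)+\nabla\Phi(y,w).$$
On $H\times V$, the function $\Phi$ is $\frac13$-strongly convex and $\nabla\Phi$ is $5/\varepsilon$-Lipschitz. By Lemma 3(3), $I-\frac\varepsilon5M$ is the average of two nonexpansive mappings. If $\alpha=\frac12$, then $M$ is a convex gradient.

Let $E=\{(0,m):m\in V,\ \|m\|\le20\}$. Suppose that $M(y,w)=(0,m)\in E$, and put $\zeta=\nabla\Omega(y-w)$. Then $By=-\varepsilon\zeta$ and $m=w-P_V\zeta$.

Take $p\in S$ with $\|p\|\le1$. Monotonicity gives $\langle\zeta,p-y\rangle\ge0$, so $\Omega(y-w)\le\Omega(p-w)$. Hence
$$\|y-w\|\le\|w\|+1,\qquad\|\zeta\|\le\|w\|+2,\qquad\|m\|\le2\|w\|+2.$$
Also,
$$\langle m,w\rangle=\|w\|^2+\langle\zeta,y-w\rangle+\langle\zeta,p-y\rangle-\langle\zeta,p\rangle\ge\|w\|^2-\|w\|-2.$$
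These estimates give $\|w\|\le22$ and $\|y\|\le45$. If $\|m\|=20$, they give $\|w\|\ge9$ and
$$\langle m,w\rangle\ge70.\tag{15}$$

Apply Lemma 5 with $\delta=\sqrt\varepsilon$. It produces points $z_j=(y_j,w_j)$ at a cost of $C^d\varepsilon^{-\alpha-d/2}$ evaluations. No further evaluations will be made.

**Step 2. Interpolation.**

For $\|m\|\le20$, choose weights $\theta_j(m)$ with sum $1$, proportional to
$$\big(2\delta-\|Mz_j-(0,m)\|\big)_+ .$$
They are continuous in $m$. Every $z_j$ with positive weight is within $6\delta$ of $M^{-1}(0,m)$.

Let $u\in U$. By (15), on the sphere $\|m\|=20$ we have
$$\Big\langle\sum_j\theta_j(m)w_j-u,\ m\Big\rangle\ge70-20(6\delta+1)>0 .$$
Brouwer's theorem gives an $m$ in the ball with $\sum_j\theta_jw_j=u$. Put $y=\sum_j\theta_jy_j$ and $\bar z=(y,u)=\sum_j\theta_jz_j$. From now on, only indices with positive weight are used.

**Step 3. The residual and the distance.**

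The operator $B$ is $\frac12$-inversely strongly monotone and $\nabla\Phi$ is monotone. Since $\sum_j\theta_j(z_j-\bar z)=0$,
$$\begin{aligned}\tfrac12\sum_j\theta_j\|By_j-By\|^2&\le\sum_j\theta_j\langle By_j,y_j-y\rangle\\&\le\varepsilon\sum_j\theta_j\langle Mz_j-(0,m),z_j-\bar z\rangle\le24\varepsilon^2 .\end{aligned}$$
Moreover, $\|By_j\|/\varepsilon\le2\delta+1+\|y_j-w_j\|\le C$. Thus $\|By\|\le C\varepsilon$.

For $p\in S$, put $D_j=\|(p,u)-z_j\|$. Strong convexity and $\langle By_j,y_j-p\rangle\ge0$ give
$$\begin{aligned}\Phi(p,u)&\ge\Phi(z_j)+\langle m,u-w_j\rangle-2\delta D_j+\tfrac16D_j^2\\&\ge\Phi(z_j)+\langle m,u-w_j\rangle-6\varepsilon .\end{aligned}$$
Averaging yields $\Omega(y-u)\le\Omega(p-u)+6\varepsilon$. Hence $\|y-u\|\le\operatorname{dist}(u,S)+7\varepsilon$, and Lemma 4 gives a $(C\varepsilon,0)$-solution. □

**Remark 1.** The lower bounds survive two kinds of extra information. First, $e_0$ is a fixed point of every mapping in the hard family, so they hold when one solution is known in advance, as it is in [1]. Second, for $\alpha=\frac12$ the oracle may also return the value of the potential, because the Moreau envelope equals the minimum value in (14).

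**Remark 2.** Affine examples, such as those in [3,7], cannot prove Theorem 1(ii). Let $T$ be affine and let $U$ lie in a $d$-dimensional subspace, $d\ge1$. In the proof of Theorem 1(i), apply Lemma 5 to the origin and an orthonormal basis, with $\delta=\sqrt\sigma/(1+2\sqrt d)$. Affine combinations of the resulting points serve every anchor. The cost is at most $Cd\,\varepsilon^{-\alpha}\ln(2d/\sigma)$, whereas for $\varepsilon\le\sigma$ the cost of the unit ball in Theorem 2 grows like $\sigma^{-d/2}$.

## 3. Applications

We first treat finitely many variational inequalities.

**Theorem 3.** *Let $U$ consist of $m\ge1$ points of the unit ball at mutual distances greater than $r$, where $0<r\le1$. Let $\varepsilon>0$, $\sigma\ge0$ and $\tau=\max\{\varepsilon,\sigma\}\le(10^{-6}r)^4$. Then*
$$c\,m\,\varepsilon^{-\alpha}\ln\frac1\tau\le\mathsf R_\alpha(U,\varepsilon,\sigma)\le\mathsf D_\alpha(U,\varepsilon,\sigma)\le C\,m\,\varepsilon^{-\alpha}\ln\frac1\tau .$$

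**Proof.** We have $N(U,s)\le m$, with equality for $s\le r$. Thus
$$\mathcal E(U,2\cdot10^5\sqrt\tau)\ge m\ln\frac r{2\cdot10^5\sqrt\tau}\ge\frac m4\ln\frac1\tau ,$$
and Theorem 1(ii) gives the lower bound.

If $\sigma\ge\varepsilon$, the upper bound is Theorem 1(i). Otherwise, apply that result with tolerances $(\varepsilon/2,\varepsilon^2/16)$, and then apply Lemma 4 with $\kappa=\varepsilon/4$. □

At this accuracy, one run for $m$ separated inequalities saves at most a constant factor over $m$ separate runs. For $m=1$ and $\sigma=0$, the cost has order $\varepsilon^{-\alpha}\ln(1/\varepsilon)$. The logarithm of regularization is therefore necessary when the answer must be as near to the anchor as the nearest solution.

We return to the system (1) and the sets (3). Count as one operation each evaluation of a $B_i$, of a resolvent of an $A_i$, or of a weighted forward–backward mapping with any step sizes. Implicit equations, such as those in [1], must be solved by means of these operations.

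**Corollary 1.** *Let $\varepsilon>0$, $\sigma\ge0$ and $\tau=\max\{\varepsilon,\sigma\}\le10^{-12}$. Consider the systems (1) with $\theta_i=\frac12$, $r_i=1$ and a solution in the unit ball. Suppose that, for every such system, a method uses at most $n$ operations and produces a closed convex set $C_n\supset S$. Suppose also that, for every $u\in U$, it selects $y(u)\in Q_n(u)$, with $\sigma_n=\sigma$, such that $\|y(u)-Ty(u)\|\le\varepsilon$. Then*
$$n\ge c\,\varepsilon^{-1}\mathcal E(U,2\cdot10^5\sqrt\tau).$$

**Proof.** Given $T\in\mathcal T_1$, take $A_i=0$ and $B_i=I-T$. Every operation can be simulated with at most one evaluation of $T$. Since $C_n\supset S$, each $y(u)$ is an $(\varepsilon,\tau)$-solution. Apply Theorem 1(ii). □

## 4. Conclusions

Under (a)–(c) and for $0<\varepsilon\le\sigma\le10^{-12}$, an entropy integral of the anchor set gives the cost of solving all the inequalities (4), up to constants in its factor and its lower limit. The lower bound applies to every method based on evaluations, including multi-choice schemes. For finite-dimensional unit balls and finite separated sets, the order is also determined down to $\sigma=0$. The exact order for an arbitrary compact set when $\sigma$ is much smaller than $\varepsilon$ is not determined here.
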